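# Computational Lower Bounds for Bayesian Contiguous Partitioning with Random Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Sang and Mallick (2021) generate contiguous partitions of a graph by cutting the minimum spanning tree of independent uniform edge weights. They choose this prior in order to update the tree exactly given the partition. We prove that, unless NP = RP, no polynomial-time algorithm draws from that conditional law on all inputs, even up to any fixed total variation error below one. This holds for two clusters on induced subgraphs of the square lattice. On general graphs with $n$ vertices and at most $2n$ edges, the prior probability of a two-cluster partition is hard to approximate within a factor $e^{\epsilon n}$, which is optimal up to the value of $\epsilon$. The obstruction also reaches the posterior. We construct regression problems with two true clusters and a polynomially large signal that satisfy all assumptions of the posterior consistency theorem of Luo et al. For data generated from these problems, the signs of the responses reveal the true partition with high probability, yet the posterior mean of the number of clusters is hard to approximate within any prescribed constant factor. All the lower bounds are worst-case over graphs.

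**Keywords:** computational complexity, contiguous partitions, Markov chain Monte Carlo, minimum spanning trees, posterior sampling

## 1. Introduction

Random spanning trees provide a convenient prior on contiguous partitions, because deleting $k-1$ edges from a tree always leaves $k$ connected clusters. Posterior computation usually alternates between changing the deleted edges and redrawing the tree given the partition. The second step is what frees the cluster shapes from any one tree, and its cost depends on the law of the tree.

Teixeira et al. (2019) take the tree to be uniform. The Bayesian Spatially Clustered Coefficient (BSCC) model of Luo et al. (2021) instead uses the minimum spanning tree (MST) of random edge weights. Its authors present an exact tree update as an advantage of this choice, and they name faster convergence of the sampler as a direction for further work. This article shows that both goals meet a barrier that applies to every algorithm, under the standard assumption NP ≠ RP.

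Our first result is that the tree update is intractable. Given a two-cluster partition of an induced subgraph of $\mathbb Z^2$, it is hard to sample even approximately from the law of the MST conditioned to induce that partition. These graphs are planar, have degrees at most four, and arise from suitable point sets under both the radius and the Delaunay constructions of Luo et al. For the uniform tree, the same task can be done exactly in polynomial time on every graph.

Our second result concerns the prior probability of a partition, which one would need in order to integrate the tree out. On sparse graphs, no efficient algorithm improves on the trivial approximation factor $e^{O(n)}$ except in the constant of the exponent.

Our third result covers methods that avoid both computations. We keep the full BSCC hierarchy, generate the data from a two-cluster model with a polynomially large signal, and ask only for the posterior mean of the number of clusters. This is hard to approximate within any constant factor, both on graphs that meet the assumptions of the consistency theorem of Luo et al. and on induced subgraphs of $\mathbb Z^3$. Hence those assumptions cannot guarantee polynomial-time convergence for any choice of proposals or tempering scheme.

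Section 2 reviews earlier work. Section 3 gives the model, the results and their computational consequences. Section 4 treats other hierarchical models, and Section 5 discusses what remains open. All proofs of the main results are in the Appendix.

## 2. Related Work

Under the uniform spanning tree, the probability of inducing a given partition is a ratio of determinants (see Meilă, 2018). The tree can be redrawn exactly by sampling uniform trees within the clusters and on the quotient graph, as in Bhattacharyya et al. (2026).

Less is known for the random MST. Lyons et al. (2006) and Babson et al. (2024) give formulas for the probability of a single tree, and Tapp (2024) bounds its exponential order on grids. That probability is proportional to the number of linear extensions of a partial order of height two. Counting linear extensions of such orders is #P-complete (Dittmer and Pak, 2020), but the count can be approximated to any relative accuracy in randomized polynomial time (Dyer et al., 1991). The inapproximability proved here is therefore a different phenomenon. It comes from summing over all trees that induce a partition.

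The closest hardness result is that of Najt et al. (2019), who show that sampling a *uniformly distributed* connected two-partition of a planar graph is intractable. That result does not cover tree-based priors. Lower bounds on mixing times are known for particular chains, including recombination (Charikar et al., 2022) and Bayesian CART (Kim and Ročková, 2023), but they do not rule out other algorithms. We know of no earlier lower bound against all algorithms for the MST partition prior or its posterior.

Two ideas in our proofs are classical. Amplifying a distribution until its samples solve an optimization problem goes back to Jerrum et al. (1986), and is also the method of Najt et al. The incidence graph in Appendix A.4 comes from the reduction of exact cover to the Steiner tree problem (Karp, 1972). Our contribution is to make the MST conditioning produce these optimization problems, to do so in the plane with only two clusters, and to carry the hardness through the posterior, where the conditioning is no longer a strict constraint.

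## 3. Methodology

### 3.1 The Prior Model and Its Tree Conditional

Let $G=(V,E)$ be a connected graph with $n$ vertices. A *partition* always means a partition of $V$ into clusters that induce connected subgraphs. A spanning tree *induces* a partition if the clusters are the components left after deleting some of its edges.

The prior of Luo et al. has three stages. The tree $T$ is the MST of independent Uniform$(0,1)$ edge weights. Independently, $\mathrm{pr}(k)\propto(1-c)^k$ for $1\le k\le n$. Finally, a uniformly chosen set of $k-1$ edges is deleted from $T$.

Fix a partition $\pi=\{A,B\}$. An edge between $A$ and $B$ is a *cross* edge, and any other edge is *interior*. Let $b$ be the number of cross edges of $G$, and let $X(T)$ be the number in $T$. Then $T$ induces $\pi$ exactly when $X(T)=1$. Define

$$Z(G,\pi)=\mathrm{pr}\{X(T)=1\},\qquad \mu_{G,\pi}=\text{the law of }T\text{ given }X(T)=1 .$$

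The prior probability of $\pi$ is $Z(G,\pi)\,\mathrm{pr}(k=2)/(n-1)$. The likelihood depends on the tree only through the partition, so $\mu_{G,\pi}$ is also the posterior conditional law of the tree given $\pi$.

**Definition 1** *A $d$-dimensional lattice graph is a connected graph whose vertices form a finite subset of $\mathbb Z^d$ and whose edges are all the pairs at distance one.*

A two-dimensional lattice graph is the radius graph of its vertex set for any radius in $(1,\sqrt2)$. It is also the Delaunay triangulation with all edges longer than that radius removed. Indeed, the closed disc having a unit edge as its diameter contains no other lattice point, so the edge belongs to every Delaunay triangulation.

### 3.2 The Hierarchical Model

We need only the BSCC model with the single covariate $x_i=1$. Given the partition, $\beta_i$ is constant on each cluster, the $k$ cluster values are independent $\mathrm N(0,\sigma^2/\lambda)$ variables, and

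$$y_i\overset{ind.}{\sim}\mathrm N(\beta_i,\sigma^2),\qquad \sigma^2\sim\mathrm{IG}(a_0/2,b_0/2),\qquad \lambda\sim\mathrm{Gamma}(c_0/2,d_0/2). \tag{1}$$

The positive hyperparameters $a_0,b_0,c_0,d_0$ are fixed. As Luo et al. recommend, we set $1-c=n^{-\alpha}$ for a fixed $\alpha>0$. The posterior is denoted by $\Pi(\cdot\mid\mathbf y)$.

Write $\boldsymbol\beta^*,\sigma^*,\pi^*$ for the true parameters. Let $g_n^*-1$ be the largest number of edges of a spanning tree across which $\boldsymbol\beta^*$ changes. Theorem 3 of Luo et al. asserts posterior consistency under the following conditions.

(C1) The covariates are deterministic and bounded.

(C2) $\log(\max_i|\beta_i^*|/\sigma^*)=O(\log n)$.

(C3) $g_n^*=o(n/\log n)$. Also $\log P_n=O(g_n^*\log n)$, where $P_n$ counts the partitions nested in $\pi^*$ with at most $g_n^*q_n$ clusters, for some $q_n\to\infty$.

(C4) $1-c\asymp n^{-\alpha}$.

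### 3.3 Theoretical Properties

An algorithm is *efficient* if it is randomized and runs in polynomial time. It *approximates* a positive quantity within a factor $K$ if, with probability at least $2/3$, the ratio of its output to that quantity lies in $[1/K,K]$. When the data are random, this probability includes the data. An algorithm may read polynomially many binary digits of each observation.

We begin with what can be achieved trivially.

**Proposition 2** *For every connected graph and two-cluster partition,*

$$Z(G,\pi)\ge\binom{n-2+b}{b}^{-1}\ge\max\{n^{-b},2^{-|E|}\}.$$

Thus rejection sampling draws from $\mu_{G,\pi}$ in polynomial expected time when $b$ is bounded. Without that restriction the problem is hard.

**Theorem 3** *(Tree updates in the plane) Assume NP ≠ RP. Let the input be a two-dimensional lattice graph $G$ with a two-cluster partition $\pi$.*

*(a) For every fixed $\eta<1$, no efficient algorithm has an output law within total variation distance $\eta$ of $\mu_{G,\pi}$ on all inputs.*

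*(b) There is a $\delta>0$ such that no efficient algorithm approximates $Z(G,\pi)$ within a factor $\exp(n^\delta)$ on all inputs.*

The proof is in Appendix A.3. On general sparse graphs, the exponent $\delta$ can be raised to one.

**Theorem 4** *(Prior probabilities) Assume NP ≠ RP. There is an $\epsilon>0$ such that no efficient algorithm approximates $Z(G,\pi)$ within a factor $e^{\epsilon n}$ for all two-cluster partitions of simple connected graphs with $|E|\le2n$.*

By Proposition 2, the constant output $1$ achieves the factor $4^n$ on these graphs. Theorem 4, proved in Appendix A.4, is therefore optimal up to the value of $\epsilon$.

For the posterior, an *instance* consists of a simple connected graph, a partition $\pi^*=\{A,B\}$ and a number $\Delta>0$. Its data are

$$y_i=\beta_i^*+\varepsilon_i,\qquad \beta_i^*=\begin{cases}\Delta,&i\in A,\\-\Delta,&i\in B,\end{cases}\qquad \varepsilon_i\overset{i.i.d.}{\sim}\mathrm N(0,1). \tag{2}$$

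**Theorem 5** *(Posterior computation) Assume NP ≠ RP, and fix the hyperparameters and a constant $K\ge1$. There are two families of instances, both with $3n\le\Delta\le n^{O(1)}$, such that*

*(i) the first family satisfies (C1)–(C4);*

*(ii) the second consists of three-dimensional lattice graphs and satisfies (C1), (C2), (C4) and $g_n^*=o(n/\log n)$.*

*For each family, no efficient algorithm that is given the instance and data from (2) can do either of the following on all instances: approximate $E(k\mid\mathbf y)$ within a factor $K$, or sample the posterior of $k$ with expected total variation error at most $1/4$.*

The proof is in Appendix A.5. Since $\Delta\ge3n$, the signs of the $y_i$ recover $\pi^*$ with probability tending to one. Estimation is therefore easy in these instances, although Bayesian computation is hard.

### 3.4 Consequences for Computational Strategies

The tree update in Section 3.4 of Luo et al. runs in polynomial time and is described there as exact, so we explain why it does not contradict Theorem 3. It draws interior weights from $(0,1/2)$ and cross weights from $(1/2,1)$, and always accepts. This conditions on a smaller event than $\{X(T)=1\}$, and the resulting law of the tree can differ from $\mu_{G,\pi}$.

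For example, let $A$ be a path $v_1v_2v_3$, and let $B$ be one vertex $r$ adjacent to all three. The update uses the edge $rv_2$ with probability $1/3$. Under the prior, $rv_2\in T$ with probability $\int_0^1(1-t^2)^2dt=8/15$. By symmetry, the four trees containing $rv_2$ have probability $8/60$ each, and the other four have probability $7/60$ each. One tree of the first kind and two of the second induce $\pi$, so $\mu_{G,\pi}$ uses $rv_2$ with probability $4/11$.

A valid chain is easy to build: redraw one weight, and accept if the new MST still induces $\pi$. Theorem 3 implies that, unless NP = RP, neither this chain nor any efficiently implemented replacement mixes in polynomial time on all lattice graphs. Theorem 5 gives the corresponding conclusion for complete samplers on its two families, including those that use parallel tempering, boundary-adjusted proposals or initialization at the true partition.

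## 4. Extensions to Other Hierarchical Models

Theorems 3 and 4 make no use of the likelihood. They apply whenever the data depend on the tree only through the partition, as in the generalized linear and Gaussian process models in Section 4 of Luo et al. They also hold for independent weights with any common continuous law, because the MST depends only on the ranks of the weights.

Theorem 3 extends to each fixed number $k>2$ of clusters. Attach a horizontal path of $k-2$ new vertices to the right of a rightmost vertex, and make each new vertex a cluster. The result is a lattice graph whose new edges are bridges. The probability of inducing the partition, and the conditional law of the old edges, are unchanged.

## 5. Conclusions and Discussion

The random MST is easy to simulate but, unless NP = RP, hard to condition on a partition. Of the two standard tree priors, only the uniform one then admits an efficient exact tree update on all graphs. Under the MST prior, the assumptions used for posterior consistency do not make the posterior computable.

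Our graphs are designed, and our lattice graphs have holes. We prove nothing about full rectangular grids or typical random spatial designs, where efficient methods may exist. Theorem 5 uses a growing signal and graphs that need not be planar. Whether it holds in the plane, or at a fixed signal strength, remains open.

## Appendix A. Proofs

We allow parallel edges in intermediate constructions. We repeatedly use the *cycle rule*: when weights are distinct, an edge is absent from the MST if and only if its endpoints are joined by a path of lighter edges. In each reduction the size parameter $m$ is assumed large, since bounded instances can be solved directly. We also use that NP ⊆ BPP implies NP = RP (Ko, 1982).

### A.1 Proof of Proposition 2

Fix a spanning tree in each cluster. With probability $\binom{n-2+b}{b}^{-1}$, their $n-2$ edges are all lighter than all $b$ cross edges. The cycle rule then excludes every cross edge except the lightest. Finally, $\binom{n-2+b}{b}\le n^b$ and $n-2+b\le|E|$. ■

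### A.2 Auxiliary Constructions

A *skeleton* is a connected loopless multigraph with a two-cluster partition and an integer label $a_e\ge0$ on each edge. Its *expansion* $G$ replaces each interior edge by a path of $a_e+1$ edges within the same cluster, and each cross edge by $a_e+1$ parallel copies. Let $U_e$ be the largest weight on the path, or the smallest weight among the copies, respectively. Let $\tau$ be the MST of the skeleton with weights $U$.

**Lemma 6** *The tree $\tau$ can be read off from the MST $T$ of $G$, and $X(\tau)=X(T)$. For every spanning tree $\tau_0$ of the skeleton,*

$$\mathrm{pr}(\tau=\tau_0)\le\prod_e(a_e+1)\cdot\sup_u\Phi(u),\qquad \Phi(u)=\prod_{e\text{ interior}}u_e^{a_e}\prod_{e\text{ cross}}(1-u_e)^{a_e},$$

*where the supremum is over distinct weights in $(0,1)$ whose MST is $\tau_0$.*

**Proof** By the cycle rule, $T$ contains every edge of a path except possibly its heaviest, and no parallel copy except possibly the lightest. That remaining edge has weight $U_e$. It is absent exactly when the ends of $e$ are joined in the skeleton by edges with smaller $U$, that is, when $e\notin\tau$.

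The $U_e$ are independent, with density $(a_e+1)u^{a_e}$ for interior edges and $(a_e+1)(1-u)^{a_e}$ for cross edges. The bound follows by integrating over a set of volume at most one. ■

Now let $G$ be a connected loopless multigraph with a two-cluster partition $\pi$. Suppose it has $N$ edges, of which $b$ are cross edges. An *$L$-inflation* $G'$ replaces the vertices by disjoint trees, called *cores*, and the edges by internally disjoint paths of $L\ge2$ edges between the corresponding cores, called *routes*. One edge is marked on the route of each cross edge. Deleting the marked edges leaves two components, which form the partition $\pi'$. Let $s$ be the total number of core edges.

Give $G'$ independent uniform weights, with MST $T'$. Let $W_e$ be the largest weight on route $e$, and let $T$ be the MST of $G$ with weights $W$. Let $\xi$ count the cross edges $e\notin T$ for which the heaviest edge of the route is unmarked. Let $\Omega$ be the event that every core weight is smaller than every $W_e$.

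**Lemma 7** *(i) $T$ has the random MST law on $G$. Given $T$, the variable $\xi$ is binomial with $b-X(T)$ trials and success probability $1-1/L$.*

*(ii) $\Omega$ is independent of $(T,\xi)$, and $\mathrm{pr}(\Omega)\ge1-sN/L$.*

*(iii) Always $X(T')\ge X(T)+\xi$. On $\Omega$ equality holds, and the routes wholly contained in $T'$ are those of the edges of $T$.*

*(iv) We have $\mathrm{pr}(\Omega)\le Z(G',\pi')/\{L^{1-b}Z(G,\pi)\}\le1$. For any set $\mathcal S$ of spanning trees of $G$, the routes wholly contained in a draw from $\mu_{G',\pi'}$ form a member of $\mathcal S$ with probability at least $\mathrm{pr}(\Omega)\,\mu_{G,\pi}(\mathcal S)$.*

**Proof** The $W_e$ are i.i.d. and continuous. Their ranks, their order statistics, the positions of the route maxima and the core weights are mutually independent. The pair $(T,\xi)$ depends on the first and third of these, and $\Omega$ on the second and fourth. The positions are uniform, and a given core weight exceeds a given $W_e$ with probability $1/(L+1)$. This proves (i) and (ii).

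Every cycle of $G'$ uses some route, and it uses the whole of each route that it enters. On $\Omega$, therefore, only route maxima can be absent from $T'$. By the cycle rule, the maximum of route $e$ is absent exactly when $e\notin T$. This proves (iii) on $\Omega$.

In general, lower the core weights one at a time until $\Omega$ holds. This does not change $T$ or $\xi$. Each step either preserves the MST or brings in a core edge in exchange for another edge, so it cannot increase $X$. The inequality in (iii) follows.

By (iii),

$$\{X(T)=1,\xi=0\}\cap\Omega\ \subseteq\ \{X(T')=1\}\ \subseteq\ \{X(T)=1,\xi=0\}.$$

Since $\mathrm{pr}(\xi=0\mid T)=L^{1-b}$ whenever $X(T)=1$, statement (iv) follows from (ii). ■

**Lemma 8** *In polynomial time one can construct an $L$-inflation of $G$ that is a three-dimensional lattice graph with $O(N^{11})$ vertices and $L\ge\max(s,1)N^2$. If $G$ is planar, the same holds in two dimensions.*

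**Proof** We first draw $G$ using axis-parallel segments with integer coordinates of size $O(N^2)$.

In three dimensions, represent vertex $i$ by the segment $\{(x,i,0):1\le x\le N\}$. If the $j$th edge joins $i$ and $i'$, draw it through $(j,i,0)$, $(j,i,1)$, $(j,i',1)$ and $(j,i',0)$.

In two dimensions, we use the visibility representation of Rosenstiehl and Tarjan (1986) and Tamassia and Tollis (1986). For any connected simple planar graph with at most $N$ edges, it can be computed in polynomial time and has integer coordinates of size $O(N)$. Vertices are disjoint horizontal segments. Edges are non-overlapping vertical segments, each of which meets only the horizontal segments of its two ends. Apply this to the simple graph underlying $G$. To accommodate parallel edges, stretch horizontally by $2N$, extend each horizontal segment by $N$ to the right, and draw the copies side by side.

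In either case, scale the drawing by a multiple $M$ of $8$ and take its lattice points. The vertex segments become cores, with $s=O(MN^3)$. Each edge becomes a path of even length $O(MN^2)$. Put $L=M^2/8$, and choose $M$ of order $N^5$ so that $L$ exceeds both $\max(s,1)N^2$ and all these lengths.

It remains to lengthen each path to exactly $L$. Choose on it one segment of the scaled grid that is parallel to the second axis, and use local coordinates in which it runs from $(0,0)$ to $(0,M)$. For $1\le j\le M/4-1$, we may replace the two steps from $(0,4j)$ to $(0,4j+2)$ by a detour through $(t,4j)$ and $(t,4j+2)$, where $1\le t\le M/2$. This adds $2t$ edges. Such detours can add any even number of edges up to $M(M/4-1)\ge L$.

Different paths use different cells of the scaled grid. The detours stay at distance at least two from each other and from the other three sides of their cell. Hence no unintended pair of vertices is at distance one. ■

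### A.3 Proof of Theorem 3

Write $\mathrm{ind}(H)$ for the largest size of an independent set in a graph $H$. The idea is to place the vertices of $H$ along the boundary between the clusters. Each cluster checks some of the edges of $H$, and the cross edges make the two clusters agree on one independent set.

**Step 1: Placing the vertices on a curve.** Computing $\mathrm{ind}(H_0)$ is NP-hard for connected planar graphs $H_0$ (Garey et al., 1976). Embed $H_0$ in the sphere and take the boundary curve of a thin neighborhood of a spanning tree. This curve crosses each non-tree edge twice. Subdivide the edges at these crossings to obtain $H$. Subdividing one edge twice raises the independence number by exactly one (Poljak, 1974).

Push the curve inward so that it touches each original vertex once, between two consecutive incident edges. Now all $m$ vertices of $H$ lie on a simple closed curve, and each edge is a chord of one of the two discs bounded by it. The chords form a tree in one disc and a matching in the other. In particular, the number $e_H$ of edges is at most $2m$.

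Call the discs $A$ and $B$, and call the $m$ arcs between consecutive vertices *gaps*. The chords divide the two discs into $e_H+2$ regions in total. Every region has a gap on its boundary, since otherwise its boundary would be a cycle of chords.

**Step 2: The skeleton.** Put $\ell=m^2$ and $Q=9m^2\ell^2$. For $Y\in\{A,B\}$, cluster $Y$ contains a *hub* for each region of disc $Y$ and a copy $v^Y$ of each vertex $v$ of $H$. The edges are as follows.

1. Each hub of $Y$ is joined to $v^Y$ for every $v$ on the boundary of its region. These interior edges have label $\ell$ and form a graph $\Gamma^Y$.
2. Each pair $v^Av^B$ is a cross edge with label $\ell$.
3. For each gap, the hubs on its two sides are joined by a cross edge with label $Q$.
4. Fix one gap, with hubs $h^A$ and $h^B$. Add a vertex $r$ to cluster $A$, an interior edge $rh^A$ with label $mQ$, and a cross edge $rh^B$ with label $8mQ$.

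The skeleton is planar. Draw the edges at each hub inside its region, pass the edges in items 3 and 4 through their gaps, erase the chords, and split each $v$ across the curve. The skeleton has $N_0=O(m)$ edges, and its expansion is planar and of polynomial size.

The construction has the following property.

> (∗) A set $I$ is independent in $H$ if and only if, for both $Y=A$ and $Y=B$, the graph $\Gamma^Y$ has a spanning tree in which every $v^Y$ with $v\in I$ is a leaf.

Suppose that $I$ is independent. Then two regions separated by a chord share a vertex outside $I$. So $\Gamma^Y$ stays connected when the copies of $I$ are deleted, and these copies can be attached as leaves to a spanning tree of the remainder. Taking $I=\emptyset$ also shows that the clusters are connected.

Conversely, if $vv'$ is a chord of disc $Y$, every path in $\Gamma^Y$ between the hubs on its two sides passes through a copy of $v$ or $v'$. These two copies cannot both be leaves. This proves (∗).

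Define

$$Z_0=4^{-mQ}\,2^{-\ell e_H}\,8^{-\ell m},\qquad \theta=32/27 .$$

**Step 3: A lower bound.** Let $I$ be a maximum independent set, and root the two trees given by (∗) at $h^A$ and $h^B$. Consider the event on which:

- $U_{rh^A}\le1/2$ and $U_{rh^B}\le1/2$;
- for $v\in I$, the parent edges of $v^A$ and $v^B$ have $U_e\le2/3$, while $U_{v^Av^B}>2/3$;
- all other edges of the two trees have $U_e\le1/2$, and all other cross edges have $U_e>1/2$.

The copies of $I$ are leaves. Hence the ends of every cross edge other than $rh^B$ are joined by a lighter path through $r$, and $X(\tau)=1$.

An interior edge has $\mathrm{pr}(U_e\le t)=t^{a_e+1}$, a cross edge has $\mathrm{pr}(U_e>t)=(1-t)^{a_e+1}$, and $\mathrm{pr}(U_{rh^B}\le1/2)\ge1/2$. There are $e_H$ non-root hubs. Multiplying the probabilities gives

$$\mathrm{pr}\{X(\tau)=1\}\ge3^{-N_0}\,4^{-mQ}\,2^{-\ell e_H}\,8^{-\ell(m-|I|)}(4/27)^{\ell|I|}=3^{-N_0}Z_0\,\theta^{\ell\,\mathrm{ind}(H)}. \tag{3}$$

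**Step 4: An upper bound.** Fix a spanning tree $\tau_0$ with $X(\tau_0)=1$, and weights $u$ whose MST is $\tau_0$. The tree contains $rh^A$ and spanning trees of $\Gamma^A$ and $\Gamma^B$, which we root at $h^A$ and $h^B$. Put $t=u_{rh^A}$. We define an independent set $I(\tau_0)$ and show that

$$\Phi(u)\le2Z_0\,\theta^{\ell|I(\tau_0)|}. \tag{4}$$

Suppose first that $rh^B\notin\tau_0$, and set $I(\tau_0)=\emptyset$. The tree path from $r$ to $h^B$ uses $rh^A$, so $u_{rh^B}>t$. Therefore $\Phi(u)\le\{t(1-t)^8\}^{mQ}\le8^{-mQ}\le Z_0$.

Now suppose that $rh^B\in\tau_0$. Let $I=I(\tau_0)$ consist of the vertices whose two copies are both leaves of the trees in $\Gamma^A$ and $\Gamma^B$. This set is independent by (∗). Every other cross edge is heavier than $rh^A$, and heavier than all edges on the tree paths from its ends to $h^A$ and $h^B$.

Let $z\ge t$ be the largest weight of a gap edge. Every hub is an end of a gap edge, and every copy that is not a leaf has a hub as a child. So the parent edges of all non-root hubs and all non-leaf copies have weight at most $z$. We bound disjoint groups of factors of $\Phi(u)$.

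- The edge $rh^A$ and the gap edges contribute at most
$$t^{mQ}(1-t)^{(m-1)Q}(1-z)^Q\le4^{-mQ}\{4z(1-z)\}^Q .$$
- The parent edges of the hubs contribute at most $z^{\ell e_H}$.
- For $v\in I$, put $x=u_{v^Av^B}$. This edge and the parent edges of $v^A$ and $v^B$ contribute at most $\{x^2(1-x)\}^\ell\le(4/27)^\ell$.
- For $v\notin I$, one of the two parent edges has weight at most $z$. The same three edges contribute at most $\{zx(1-x)\}^\ell\le(z/4)^\ell$.

All other factors are at most one. With $D=\ell(e_H+m-|I|)\le3m\ell$, we obtain

$$\Phi(u)\le Z_0\,\theta^{\ell|I|}\,\{4z(1-z)\}^Q(2z)^D .$$

Writing $2z=1+w$, the last two factors have product at most $\exp(-Qw^2+Dw)\le\exp\{D^2/(4Q)\}<2$. This proves (4).

**Combining the steps.** The skeleton has at most $2^{N_0}$ spanning trees, and $\prod_e(a_e+1)=e^{O(m\log m)}$. Lemma 6, (3) and (4) give

$$\log\mathrm{pr}\{X(\tau)=1\}=\log Z_0+m^2\,\mathrm{ind}(H)\log\theta+O(m\log m), \tag{5}$$

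$$\mathrm{pr}\{|I(\tau)|<\mathrm{ind}(H)\mid X(\tau)=1\}\le\theta^{-m^2}e^{O(m\log m)}\longrightarrow0. \tag{6}$$

Apply Lemma 8 to the expansion. This gives a two-dimensional lattice graph $G'$ with $n\le m^{C}$ vertices, for an absolute constant $C$, and with $\mathrm{pr}(\Omega)\ge1-1/N\to1$.

By (6) and Lemma 7(iv), a draw from $\mu_{G',\pi'}$ yields a maximum independent set of $H$ with probability $1-o(1)$. A sampler with error $\eta$ yields one with probability at least $1-\eta-o(1)$. The independence and size of a set can be checked, so repeating the sampler would place the independent set problem in RP. This proves (a).

For (b), take $\delta=1/C$. By Lemma 7(iv), an approximation of $Z(G',\pi')$ within $\exp(n^\delta)\le e^m$ determines the left side of (5) up to $O(m)$. It therefore determines the integer $\mathrm{ind}(H)$. ■

### A.4 Proof of Theorem 4

For a family $\mathcal F$ of three-element subsets of $\{1,\dots,m\}$, let $\nu$ be the largest number of pairwise disjoint members. We use the following form of the gap theorem for bounded three-dimensional matching.

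**Lemma 9** *(Petrank, 1994) There are constants $D_0$ and $\epsilon_0>0$ such that, for families in which every element lies in at least one and at most $D_0$ triples, it is NP-hard to distinguish $3\nu=m$ from $3\nu\le(1-\epsilon_0)m$.*

Given such a family and an integer $\ell\ge1$, define the *matching skeleton* as follows. Cluster $B$ is a single vertex $r$. Cluster $A$ consists of a vertex $h$, the triples and the elements. The interior edges are $hF$ for $F\in\mathcal F$ and $Fi$ for $i\in F$, all with label $\ell$. The cross edges are $ir$ for each element $i$, with label $\ell$, and $hr$, with label $0$. There are $N_0=O(m)$ edges.

Root a spanning tree $\tau_0$ at $r$. Let $d$ be the number of elements whose parent is $r$, and let $m_j$ be the number of triples having exactly $j$ elements as children. Then

$$m-d=m_1+2m_2+3m_3,\qquad m_3\le\nu,\qquad d\le X(\tau_0). \tag{7}$$

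Put $\rho_j=\max_{0\le z\le1}z^{j+1}(1-z)^j$, so that $\rho_1=4/27$, $\rho_2=108/3125$ and $\rho_3=4^43^3/7^7$. Set $\omega=125\rho_3=864000/823543$. Then

$$1<\omega<1.05,\qquad 5\rho_1<\omega^{-1},\qquad 25\rho_2<\omega^{-1}. \tag{8}$$

**Lemma 10** *For the matching skeleton,*

$$\mathrm{pr}(\tau=\tau_0)\le(\ell+1)^{N_0}\,5^{-\ell(m-d)}\,\omega^{\ell(m_3-m_1-m_2)}, \tag{9}$$

$$\mathrm{pr}\{X(\tau)\le m-3\nu+1\}\ge\tfrac47\,\rho_3^{(\ell+1)\nu}. \tag{10}$$

**Proof** Let $u$ have MST $\tau_0$. Suppose that $F$ has $j\ge1$ element children, whose edges to $r$ have weights $z_1,\dots,z_j$. These edges are not in $\tau_0$. Hence the edge from $F$ to its $i$th child has weight at most $z_i$. The parent edge of $F$, which is interior, has weight at most $\min_iz_i\le\prod_iz_i^{1/j}$.

These $2j+1$ edges contribute at most $\prod_i\{z_i^{1+1/j}(1-z_i)\}^\ell\le\rho_j^\ell$ to $\Phi(u)$. Different triples give disjoint sets of edges, because different vertices have different parent edges. Lemma 6, (7) and (8) now give (9).

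For (10), choose $\nu$ disjoint triples. Require $U_e\le4/7$ on $hr$ and on the $4\nu$ edges at these triples, and require $U_{ir}>4/7$ for the $3\nu$ covered elements. This event has the stated probability. On it, the cycle rule excludes those $3\nu$ cross edges. ■

**Proof** [of Theorem 4] Let $(G,\pi)$ be the expansion, and note that $\rho_3^{\ell m/3}=5^{-\ell m}\omega^{\ell m/3}$. If $3\nu=m$, then (10) gives

$$Z(G,\pi)\ge\tfrac47\,\rho_3^{m/3}\cdot\rho_3^{\ell m/3}.$$

If $3\nu\le(1-\epsilon_0)m$, summing (9) over the trees with $d\le1$ gives

$$Z(G,\pi)\le\{2(\ell+1)\}^{N_0}\,5^\ell\,\omega^{-\epsilon_0\ell m/3}\cdot\rho_3^{\ell m/3}.$$

For a sufficiently large constant $\ell$, the first bound exceeds the second by a factor of at least $e^m$ for all large $m$.

Take the $2$-inflation with single-vertex cores. It is a simple graph with $n=O(m)$ vertices and at most $2n$ edges. By Lemma 7(iv), it multiplies $Z$ by exactly $2^{1-b}$. For small enough $\epsilon$, an approximation within $e^{\epsilon n}$ would separate the two cases of Lemma 9. ■

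### A.5 Proof of Theorem 5

In the posterior, the tree may use an extra cross edge at the price of an extra cluster. We choose $\Delta$ so that this price lies between the prior cost per element of a full triple and that of a partly used triple. The number of clusters then counts the elements left uncovered by a largest packing.

Fix a constant $\gamma\ge8$, to be chosen below, and put

$$\ell=\lceil\gamma\log m\rceil,\qquad\Delta=5^\ell .$$

Let $G$ be the expansion of the matching skeleton. It has $N\asymp m\ell$ edges, of which $b=m(\ell+1)+1$ are cross edges. We use one of two inflations $G'$, and take $\pi^*=\pi'$.

- For the first family, the cores are single vertices and $L=\lceil\log m\rceil^2$.
- For the second family, $G'$ is the three-dimensional lattice graph of Lemma 8.

In both cases, for large $m$, the number $n$ of vertices of $G'$ satisfies

$$m\ell\le b\le b(L-1)<n\le m^{12},\qquad 3n\le\Delta\le n^m,\qquad \mathrm{pr}(\Omega)\ge1/2, \tag{11}$$

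and $\Delta\le n^{O(1)}$. Below, $C$ denotes constants that depend only on $D_0$ and the hyperparameters. They do not depend on $\gamma$, although the threshold for "large $m$" may.

**Step 1: Checking the assumptions.** Expansion and inflation preserve the number of independent cycles within each cluster. So $G'$ has at most $n+C_0m\le2n$ interior edges, for an integer $C_0\ge1$ depending only on $D_0$.

A partition nested in $\pi^*$ is determined by the interior edges that join different clusters. If it has $k$ clusters, it retains at least $n-k$ edges, so at most $j=k+C_0m$ interior edges join different clusters. The number of nested partitions with at most $k$ clusters is therefore at most

$$\sum_{i\le j}\binom{2n}{i}\le e^{\psi_k},\qquad \psi_k=j\log(2en/j)\ge j. \tag{12}$$

Conditions (C1), (C2) and (C4) hold by construction. The marked edges form a forest, so some spanning tree contains them all, and $g_n^*=b+1=O(n/L)=o(n/\log n)$ in both families. In the first family $g_n^*\asymp m\ell\asymp n/\log^2n$. With $q_n=\log\log n$, bound (12) gives $\log P_n=O\{g_n^*(\log\log n)^2\}$. Hence (C3) holds for that family.

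**Step 2: The price of a cluster.** Let a partition $\pi$ have cluster sizes $n_1,\dots,n_k$ and cluster averages $\bar y_1,\dots,\bar y_k$. Let $R_\pi$ be $b_0$ plus its residual sum of squares, and put $\bar n=n+a_0$. Integrating the cluster values and $\sigma^2$ out of (1) shows that the marginal likelihood is proportional to

$$\mathcal L(\pi)=\int\prod_{i=1}^k\Big(1+\frac{n_i}{\lambda}\Big)^{-1/2}\Big(R_\pi+\sum_{i=1}^k\frac{\lambda n_i}{\lambda+n_i}\,\bar y_i^2\Big)^{-\bar n/2}p(\lambda)\,d\lambda .$$

The unnormalized posterior mass of a tree $T'$ together with a partition $\pi$ that it induces is thus $\mathrm{pr}(T')f(\pi)$, where

$$f(\pi)=(1-c)^k\binom{n-1}{k-1}^{-1}\mathcal L(\pi).$$

Put $R_0=b_0+\|\boldsymbol\varepsilon\|^2$ and $f_0=R_0^{-\bar n/2}$.

**Lemma 11** *With probability tending to one, the following bounds hold for all partitions simultaneously. If $\pi$ is nested in $\pi^*$ and has $k$ clusters, then*

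$$n^{-C(k+m)}\le\frac{f(\pi)}{f_0\,\Delta^{-k}}\le n^{C(k+m)}.$$

*If $\pi$ is not nested in $\pi^*$, then $f(\pi)\le f_0\,n^{-n/2}$.*

**Proof** For nested $\pi$, the difference $R_0-R_\pi$ is the squared norm of the projection of $\boldsymbol\varepsilon$ onto the cluster indicators, so it has the $\chi^2_k$ law. Lemma 1 of Laurent and Massart (2000) states that $\mathrm{pr}(\chi_k^2\ge k+2\sqrt{kx}+2x)\le e^{-x}$. Take $x=2\psi_k$. By (12), the union bound over all nested partitions is at most $\sum_ke^{-\psi_k}\le ne^{-m}$. So with probability tending to one,

$$R_0-R_\pi\le8\psi_k\ \text{ for all nested }\pi,\qquad \bar n/2\le R_0\le2\bar n,\qquad \max_i|\varepsilon_i|\le\Delta/2 .$$

We work on this event. The ratio $f(\pi)/\mathcal L(\pi)$ lies between $n^{-(\alpha+1)k}$ and $1$, so it suffices to bound $\mathcal L(\pi)$.

If $\pi$ is not nested, some cluster contains two responses that differ by at least $\Delta$. Then $R_\pi\ge\Delta^2/2$, and $\mathcal L(\pi)/f_0\le(4\bar n/\Delta^2)^{\bar n/2}\le n^{-n/2}$.

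Let $\pi$ be nested, so that $\Delta/2\le|\bar y_i|\le2\Delta$. For the lower bound, restrict the integral to $\Delta^{-2}\le\lambda\le2\Delta^{-2}$. This interval has prior mass at least $C^{-1}\Delta^{-c_0}\ge n^{-Cm}$. On it, the function multiplying $p(\lambda)$ is at least

$$(n\Delta)^{-k}(R_0+8k)^{-\bar n/2}\ge(n\Delta)^{-k}e^{-8k}f_0 .$$

For the upper bound, put $\zeta=\lambda/(1+\lambda)$ and $z=\zeta\Delta^2/(4R_\pi)$. The same function is at most $\zeta^{k/2}R_\pi^{-\bar n/2}(1+kz)^{-\bar n/2}$. Bernoulli's inequality gives $(1+kz)^{\bar n/k}\ge\bar nz$, and hence

$$\mathcal L(\pi)\le R_\pi^{-\bar n/2}\Big(\frac{4R_\pi}{\bar n\Delta^2}\Big)^{k/2}\le f_0\Big(\frac3\Delta\Big)^k\Big(\frac{R_0}{R_\pi}\Big)^{\bar n/2}.$$

If $16\psi_k\le R_0$, the last factor is at most $e^{16\psi_k}\le n^{C(k+m)}$. Otherwise $\psi_k>n/32$, which forces $k+C_0m\ge n/C$, because $x\log(2e/x)\to0$ as $x\to0$. The last factor is then at most $(2\bar n/b_0)^{\bar n/2}\le n^n\le n^{C(k+m)}$. ■

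We now show that for every $\eta\in(0,1)$ there is a choice of $\gamma$ such that, on the event of Lemma 11 and for large $m$,

$$\Pi\{|k-(m-3\nu)|>\eta m\mid\mathbf y\}\le1/n. \tag{13}$$

We regard $T'$, $T$, $\tau$ and $\xi$ as functions of the edge weights of $G'$, as in Lemmas 6 and 7. Define

$$Z_1=f_0\,L^{-b}\,\Delta^{-m}\,\omega^{\ell\nu}.$$

**Step 3: The normalizing constant.** By (10) and Lemma 7, the event $\{X(T)\le m-3\nu+1,\ \xi=0\}\cap\Omega$ has prior probability at least $\tfrac27L^{-b}\rho_3^{(\ell+1)\nu}$. On this event, deleting the cross edges of $T'$ gives a nested partition with at most $m-3\nu+2$ clusters.

We have $\rho_3^{\ell\nu}\Delta^{3\nu}=\omega^{\ell\nu}$. Lemma 11 and (11) therefore show that the total unnormalized posterior mass is at least

$$Z_1\,n^{-Cm}. \tag{14}$$

By (11), each of $b\log L$, $m\log\Delta$ and $m\log n$ is $O(n)$, so (14) is at least $f_0e^{-Cn}$. A tree induces fewer than $2^n$ partitions. Hence the partitions not nested in $\pi^*$ have total posterior probability at most $2^ne^{Cn}n^{-n/2}=o(1/n)$.

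**Step 4: Nested partitions.** Fix a skeleton tree $\tau_0$, with counts $d,m_1,m_2,m_3$, and an integer $k$. Consider the event that $\tau=\tau_0$ and that $\pi$ is nested with $k$ clusters. Every cross edge of $T'$ must then be deleted. By Lemma 7(iii), this requires $d\le k$ and $\xi\le k$.

Since $X(T)\le m+1$, Lemma 7(i) gives

$$\mathrm{pr}(\xi\le k\mid T)\le\sum_{i\le k}\binom bi L^{-b+m+1+i}\le L^{-b}\,n^{C(k+m)} .$$

A tree induces at most $n^k$ partitions with $k$ clusters. By (9) and Lemma 11, the unnormalized mass of the event is therefore at most

$$Z_1\,n^{C(k+m)}\,\Delta^{-(k-d)}\,\omega^{-\ell(\nu-m_3+m_1+m_2)} .$$

Put $J=(k-d)+(\nu-m_3)+m_1+m_2$, a sum of nonnegative terms. Dividing by (14) and using $\Delta\ge\omega^\ell$ bounds the posterior probability of the event by

$$n^{C(k+m)}\,\omega^{-\ell J}. \tag{15}$$

From (7),

$$k-(m-3\nu)=(k-d)+3(\nu-m_3)-m_1-2m_2 .$$

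So $|k-(m-3\nu)|>\eta m$ implies $J>\eta m/3$. In that case $k+m\le2m+J\le(1+6/\eta)J$. Choose $\gamma\ge8$ with

$$\gamma\log\omega\ge12C(1+6/\eta)+1,$$

where $C$ is the constant in (15). Since $n\le m^{12}$, the bound (15) is then at most $m^{-J}\le m^{-\eta m/3}$. There are at most $2^{N_0}n=e^{O(m)}$ pairs $(\tau_0,k)$, so their total contribution is $o(1/n)$. Together with Step 3, this proves (13).

**Combining the steps.** Choose $\eta$ so that $2K^2\eta<\epsilon_0-2\eta$. Since $k\le n$, bound (13) gives

$$|E(k\mid\mathbf y)-(m-3\nu)|\le\eta m+1\le2\eta m$$

with probability tending to one. The posterior mean is thus at most $2\eta m$ in the first case of Lemma 9, and at least $(\epsilon_0-2\eta)m$ in the second.

Given $\mathcal F$, we can construct the instance in polynomial time. We can also simulate the required digits of the data (2) in polynomial time, with total variation error $o(1)$. An approximation of $E(k\mid\mathbf y)$ within a factor $K$ would then decide between the two cases with probability at least $2/3-o(1)$. By (13), one draw from a sampler with expected error at most $1/4$ would decide between them with probability at least $3/4-o(1)$. Either algorithm would give NP ⊆ BPP, and hence NP = RP. ■
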